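# Symmetric Private Information Retrieval with Arbitrarily Correlated Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** In symmetric private information retrieval (SPIR), an honest user fetches one of $K\ge2$ files from $N$ non-colluding nodes. No node may learn which file is fetched, and the user may learn nothing about the other files. The nodes are usually given identical or linearly related secret keys. Here they observe $t$ independent samples of an arbitrary finite source $(X_1,\dots,X_N)$ instead.

For replicated storage, we prove that the number of file bits retrievable per sample equals the total correlation $\sum_nH(X_n)-H(X_1,\dots,X_N)$. A one-round scheme with perfect privacy attains this value and the optimal term of order $\sqrt t$. Interaction improves neither.

For storage by a linear $(N,M)$-MDS code, we give an upper bound for every source. It is tight when a sample is a uniform codeword of the storage code plus independent noise. We also determine which sources give a rate bounded away from zero as $K$ grows, and show by an example that the optimum can depend on the characteristic of the storage field.

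Finally, suppose storage is replicated and the nodes see common bits through independent binary symmetric channels with crossover probability $\delta\in(0,\frac12)$. If $\eta=(1-2\delta)^2$ satisfies $(N-1)\eta>1$, the download capacity is $1-1/(1+(N-1)\eta^2)$. Two rounds achieve it and one round does not.

## I. Introduction

A user who fetches a file from a storage system may wish to hide which file it is. This is *private information retrieval* (PIR) [1]. If the user must also learn nothing beyond that file, the problem is *symmetric* PIR (SPIR) [2]. The second requirement consumes a resource: the nodes need secret random strings, called keys, and these must be correlated across nodes. This paper asks how much retrieval a given correlation supports.

For $N$ replicas with a common key, Sun and Jafar [3] showed that the best download rate is $1-\frac1N$ and that one key bit supports $N-1$ file bits. After PIR from coded storage had been studied in [4], [5], Wang and Skoglund [6] treated SPIR from $(N,M)$-MDS coded storage. Their scheme has download rate $1-\frac MN$ and spends $\frac M{N-M}$ key bits per file bit. The journal version [7] proves optimality when any $M$ nodes hold independent keys. When all nodes know the whole key, Wang, Sun and Skoglund [8] obtained a higher capacity for finitely many files and $M\ge2$. Thus the joint distribution of the keys matters as well as their size. Later work considers keys replicated along a graph [9], keys partly known to the user [10], and a multiple-access channel in place of keys [11].

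In [3] and [6]–[10], the keys satisfy exact algebraic relations. Keys obtained from a noisy broadcast or from physical measurements do not, and the nodes may be unable to agree on even one bit without communicating [12]. They could first distill a common key by public discussion [13] and then run a known scheme. We show that this can lose an unbounded factor.

In this work the keys are independent samples of any finite source. For replicated storage we determine the number of file bits per sample exactly: it is Watanabe's total correlation [14]. For linear MDS coded storage we prove a general converse, match it for noisy codewords of the storage code, and characterize the sources whose rate stays positive for arbitrarily many files. For replicated storage with noisy copies of a common bit, under a condition on $N$ and the noise, we also find the download capacity. It requires interaction, unlike the capacity of classical PIR [15].

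Several tools come from elsewhere. Our queries are random lookup tables, in the spirit of one-time truth tables [16]. Raman and Varshney [17] used total correlation to align permuted copies of an image, a problem close to the one our decoder solves. The finite-length converse compares the source with independent keys, as is done for secret key agreement in [18]. The download converse builds on an inequality from [19], [20], and the example on field characteristic uses the entropic sumset calculus of [21], [22].

## II. Model

### A. Notations

We write $[1:N]=\{1,\dots,N\}$, $X_B=(X_n)_{n\in B}$ and $X=X_{[1:N]}$. The subscript $\bar\theta$ stands for all file indices except $\theta$. Alphabets are finite and logarithms are binary.

### B. Problem Description

**Database:** There are $K\ge2$ independent files $W=(W_1,\dots,W_K)$. Each consists of $\ell$ independent uniform stripes in $\mathbb F_q^M$, so its size is $L=\ell M\log q$ bits.

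**Storage:** Fix a linear $(N,M)$-MDS code $\mathcal C\subseteq\mathbb F_q^N$ with $1\le M<N$. Each stripe is encoded by $\mathcal C$, and node $n$ keeps coordinate $n$. Its share of $W_k$ is $D_{n,k}\in\mathbb F_q^\ell$, and $D_n=(D_{n,1},\dots,D_{n,K})$. The shares of any $M$ nodes are independent. The case $M=1$ is replication.

**Keys:** Fix a source $X=(X_1,\dots,X_N)$ with law $P$ and marginals $P_n$. Draw $t$ independent samples, independently of $W$. The key $S_n$ of node $n$ consists of the $n$th components of these samples. Put $S=(S_1,\dots,S_N)$. The user does not observe $S$.

**User queries:** The user has an index $\theta$ and coins $R$ independent of $(W,S)$. A scheme is a fixed finite sequence of steps. In step $i$ the user sends node $n(i)$ a query $Q_i$, which is a function of $\theta$, $R$ and the earlier answers. In a *one-round* scheme, each node is addressed once and the queries depend only on $(\theta,R)$.

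**Node answers:** Node $n=n(i)$ returns an answer $A_i$, drawn from a distribution that depends only on $D_n$, $S_n$ and its own conversation so far. The download $\Delta$ is the sum of the logarithms of the answer alphabet sizes. Upload is not counted.

**SPIR:** Let $\Pi$ consist of $R$ and all queries and answers. Let $\Pi_B$ consist of the messages exchanged with the nodes in $B$. A subscript $\theta$ on $I$ or $\Pr$ refers to the run with index $\theta$. The user follows the scheme and computes an estimate $\hat W$ from $\Pi$. The *error* is $\max_\theta\Pr_\theta(\hat W\ne W_\theta)$.

- *User-privacy:* for each $n$, the law of $(\Pi_n,D_n,S_n)$ does not depend on $\theta$. Every scheme must satisfy this exactly.
- *Database-privacy:* the *leakage* $\xi=\max_\theta I_\theta(W_{\bar\theta};\Pi,W_\theta)$ must be small.

**Definition 1 (Capacities).** A sequence of schemes with $L\to\infty$ is *admissible* if its error tends to zero and $\xi=o(L)$. The *key capacity* $\kappa_K$ is the supremum of $\liminf L/t$ over admissible sequences. The *download capacity* $C$ is the supremum of $\liminf L/\Delta$, with no constraint on $t$. Both are zero if no admissible sequence exists. Put $\kappa_\infty=\inf_{K\ge2}\kappa_K$.

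**Definition 2 (Total Correlation of Order $M$).** A *fractional partition* is a family of weights $\lambda_B\ge0$ on the nonempty sets $B\subseteq[1:N]$ such that $\sum_{B\ni n}\lambda_B=1$ for every $n$. Define
$$\Gamma_M=\min_\lambda\sum_B\lambda_BH(X_B)-H(X),$$
where $\lambda$ ranges over fractional partitions supported on sets of size at most $M$.

In particular, $\Gamma_1=\sum_nH(X_n)-H(X)$ is the total correlation. It is the mean of
$$\imath(X)=\log\frac{P(X)}{\prod_nP_n(X_n)}.$$
Let $V$ be the variance of $\imath(X)$. For an array of $t$ samples, $\imath$ denotes the sum over the samples.

## III. Main Results

Our first result covers replicated storage with every source. Let $\Phi$ be the standard normal distribution function.

**Theorem 1.** *Let $M=1$ and $K\ge2$. For every source,*
$$\kappa_K=\Gamma_1.$$
*Moreover, fix $\varepsilon\in(0,1)$. The largest file size of a scheme with $t$ samples, zero leakage and error at most $\varepsilon$ is*
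$$t\Gamma_1+\sqrt{tV}\,\Phi^{-1}(\varepsilon)+O(\log t).$$
*Both statements remain true if only one-round schemes are allowed.*

*Remark:* A common key has $\Gamma_1=(N-1)H(X_1)$, which gives the threshold of [3]. For a noisy example, let $X_1$ be a uniform bit. For $n\ge2$, independently, let $X_n$ equal $X_1$ with probability $1/n$ and be an erasure otherwise. Then $\Gamma_1=\sum_{n=2}^N1/n$, which grows like $\ln N$.

In this example, any $c\ge2$ nodes include a node $n\ge c$. A key common to them therefore has rate at most $I(X_n;X_{[1:N]\setminus\{n\}})\le1/c$, even after public discussion [13]. By [3], it supports at most $(c-1)/c<1$ file bits per sample. So distilling a common key on the best subset of nodes loses a factor of order $\log N$.

For coded storage we prove the following.

**Theorem 2.** *Let $\mathcal C$ be a linear $(N,M)$-MDS code and let $K\ge2$.*

*(a) For every source,*
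$$\kappa_K\le\min\Big\{\Gamma_1,\ \Gamma_M+\frac{\Gamma_M+H(X)}{K-1}\Big\}.$$

*(b) Suppose $X$ is a uniform codeword of $\mathcal C$ plus an independent noise vector with any law on $\mathbb F_q^N$. Then*
$$\kappa_K=\Gamma_M=\Gamma_1=N\log q-H(X),$$
*and one round with zero leakage suffices.*

*(c) If the nodes can be partitioned into groups of size at most $M$ whose observations are mutually independent, then $\kappa_K\le H(X)/(K-1)$. For every other source, $\kappa_\infty>0$.*

*(d) Let $(N,M)=(3,2)$, let $X$ be uniform on the zero-sum triples of $\mathbb F_3$, and let $\mathcal C$ be the zero-sum code over $\mathbb F_q$. Then $\kappa_K=\log3$ for $q=3$, whereas $\kappa_K<\log3$ for $q=2$.*

*Remark:* For a uniform common key in $\mathbb F_q$, we have $\Gamma_M=\frac{N-M}M\log q$. Since $M$ samples generate a uniform codeword, (a) and (b) give $\kappa_\infty=\Gamma_M$. Thus the threshold $\frac M{N-M}$ of [6] holds for a fully shared key in the limit of many files, even against interactive schemes. Part (d) shows that no formula in $N$, $M$, $K$ and $P$ alone can extend Theorem 1 to all MDS codes.

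The last result concerns download when the common key is noisy.

**Theorem 3.** *Let $M=1$ and $K\ge2$. Let $X_0$ be a uniform bit, and obtain each $X_n$ by flipping $X_0$ independently with probability $\delta\in(0,\frac12)$. Put $\eta=(1-2\delta)^2$. If $N=2$ or $(N-1)\eta\ge1$, then*
$$C=\frac{(N-1)\eta^2}{1+(N-1)\eta^2},$$
*and two rounds suffice. One-round schemes have download rate at most $(1-\frac1N)\eta$, which is strictly less than $C$ when $(N-1)\eta>1$.*

## IV. Converse

Lemmas 4–6 hold for all schemes. Lemmas 7 and 8 concern the sources of Theorems 2(d) and 3. The upper bounds then follow as Theorems 9–12.

We use Shearer's inequality in its fractional form [23]: $H(Y)\le\sum_B\lambda_BH(Y_B)$ for every fractional partition $\lambda$. We also use that $\sum_jI(U;Y_j)\le I(U;Y)$ when the $Y_j$ are independent. Define
$$y_n=I(\Pi_n;D_n\mid S_n),\qquad J_B=I(\Pi;S_B\mid W),\qquad J=J_{[1:N]}.$$
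By user-privacy, $y_n$ does not depend on $\theta$.

**Lemma 4.** *In every run and for every fractional partition $\lambda$,*
$$I(\Pi;W,S)\le\Delta,\qquad I(\Pi;W)\le\sum_ny_n,\tag{1}$$
$$I(\Pi;W,S)\le\sum_B\lambda_BI(\Pi_B;S_B)+\sum_ny_n.\tag{2}$$

*Proof:* Let $Z_i$ be the part of $\Pi$ preceding $A_i$, including $R$ and $Q_i$. Let $Z_{i,B}$ be the corresponding part of $\Pi_B$. For $n=n(i)$, the model gives
$$H(A_i\mid Z_i,W,S)=H(A_i\mid Z_{i,n},D_n,S_n)=:c_i.$$
The coins are independent of $(W,S)$, and each query is determined by the past. Hence
$$I(\Pi;W,S)=\sum_i\big[H(A_i\mid Z_i)-c_i\big]\le\Delta.\tag{3}$$

Expand $y_n$ by the chain rule and drop the query terms. This gives
$$\sum_{i:\,n(i)=n}\big[H(A_i\mid Z_{i,n},S_n)-c_i\big]\le y_n.\tag{4}$$
Therefore $I(\Pi;W)\le I(\Pi;W\mid S)=\sum_i[H(A_i\mid Z_i,S)-c_i]\le\sum_ny_n$.

Finally, for every $B$ containing $n=n(i)$,
$$H(A_i\mid Z_i)\le H(A_i\mid Z_{i,B})\le I(A_i;S_B\mid Z_{i,B})+H(A_i\mid Z_{i,n},S_n).$$
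Average over these $B$ with weights $\lambda_B$ and substitute into (3). For fixed $B$, the mutual information terms sum to at most $I(\Pi_B;S_B)$ by the chain rule. The remaining terms are bounded by (4). This proves (2). $\square$

**Lemma 5.** *For every node $n$, $I(\Pi_n;D_n)\le2\xi$.*

*Proof:* Shares of different files are independent, so
$$I(\Pi_n;D_n)=I(\Pi_n;D_{n,1})+I(\Pi_n,D_{n,1};D_{n,\bar1}).$$
User-privacy allows each term to be evaluated in any run. The first is at most $\xi$ in run 2, and the second is at most $\xi$ in run 1. $\square$

**Lemma 6.** *If $|B|\le M$, then*
$$\Big(1-\frac1K\Big)\sum_{n\in B}y_n\le\xi+\frac1K\sum_\theta I_\theta(S_B;W\mid\Pi,W_\theta).$$

*Proof:* We have $y_n=I(\Pi_n,S_n;D_n)$ and $\sum_\theta I(\Pi_n,S_n;D_{n,\theta})\le y_n$. The chain rule then gives
$$(K-1)y_n\le\sum_\theta I(\Pi_n,S_n;D_{n,\bar\theta}\mid D_{n,\theta}).$$
Evaluate term $\theta$ in run $\theta$. For $n\in B$ it is at most $I_\theta(\Pi,S_B,W_\theta;D_{n,\bar\theta})$. The shares $D_{n,\bar\theta}$, $n\in B$, are independent by the MDS property. Their terms therefore sum to at most
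$$I_\theta(\Pi,S_B,W_\theta;W_{\bar\theta})\le\xi+I_\theta(S_B;W\mid\Pi,W_\theta).$$
Sum over $\theta$ and divide by $K$. $\square$

The next lemma says that ternary keys cannot closely follow binary shares unless they have little entropy.

**Lemma 7.** *Let $E_1,E_2,E_3\in\mathbb F_2^s$ and $S_1,S_2,S_3\in\mathbb F_3^t$ be random variables with $\sum_nE_n=0$ and $\sum_nS_n=0$. Put*
$$\mu=2s-H(E_1,E_2)+\sum_nH(S_n\mid E_n).$$
*Then $H(S_n)\le40\mu$ for each $n$.*

*Proof:* By symmetry take $n=1$. Let $Y_n=(E_n,S_n)\in\mathbb F_2^s\times\mathbb F_3^t$, so that $\sum_nY_n=0$. Each $Y_n$ has entropy at most $s+\mu$. Each pair has entropy at least $2s-\mu$.

Let $(Y_1',Y_2')$ be a conditionally independent copy of $(Y_1,Y_2)$ given $Y_3$. Then $Y_1-Y_2'=Y_1'-Y_2$, so submodularity gives
$$\begin{aligned}H(Y_1-Y_2')&\le H(Y_1,Y_2')+H(Y_1',Y_2)-H(Y_1,Y_2,Y_1',Y_2')\\&\le4(s+\mu)-\big[2H(Y_1,Y_2)-H(Y_3)\big]\le s+7\mu.\end{aligned}$$
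Also $Y_1+Y_1'=Y_1-Y_2'-Y_3$ and $H(Y_1\mid Y_3)\ge s-2\mu$. Thus
$$H(Y_1+Y_1'\mid Y_3)-H(Y_1\mid Y_3)\le9\mu.\tag{5}$$

Fix a value of $Y_3$. Let $U,U',U''$ be independent, each with the conditional law of $Y_1$, and put $\sigma=H(U+U')-H(U)$. The Kaimanovich–Vershik and Ruzsa triangle inequalities (see [21], [22]) state that
$$H(U+U'+U'')\le H(U+U')+H(U'+U'')-H(U'),$$
$$H(U'-U'')\le H(U'+U)+H(U+U'')-H(U).$$
Both right sides equal $H(U)+2\sigma$.

Each of the pairs $(U,U')$ and $(U+U'+U'',\,U'-U'')$ determines $U+2U'$. Together they determine $(U,U',U'')$. Submodularity therefore gives
$$H(U+2U')\le H(U)+4\sigma.$$
Write $U=(E,T)$ and $U'=(E',T')$. Then $U+2U'=(E,T-T')$ has entropy at least $H(E)+H(T')$. Hence $H(T)\le H(T\mid E)+4\sigma$.

Averaging over $Y_3$ and using (5) gives $H(S_1\mid Y_3)\le37\mu$. Finally, $I(S_1;Y_3)\le I(Y_1;Y_3)\le3\mu$. $\square$

For the source of Theorem 3 we need the symmetric strong data processing inequality [19], [20]. Let $(Y,Y')$ consist of independent pairs of uniform bits, each pair with correlation coefficient $\rho$. Let $F$ be the transcript of a finite randomized protocol between a holder of $Y$ and a holder of $Y'$. Then
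$$I(F;Y)+I(F;Y')-I(F;Y,Y')\le\rho^2I(F;Y,Y').\tag{6}$$
We extend it to $N$ parties.

**Lemma 8.** *Take the source of Theorem 3, with $N=2$ or $(N-1)\eta\ge1$. Let $F$ be a finite sequence of messages, each generated by a prescribed node from its key and the earlier messages. Then*
$$\sum_nI(F;S_n)-I(F;S)\le(N-1)\eta^2I(F;S).$$

*Proof:* For $N=2$ this is (6) with $\rho=\eta$. Otherwise, let $S_0$ be the string of $t$ hidden bits and put
$$a=I(F;S_0),\qquad b=I(F;S\mid S_0),\qquad b_n=I(F;S_n\mid S_0).$$
Then $I(F;S)=a+b$ and $\sum_nb_n\le b$.

A holder of $S_0$ can simulate all nodes except $n$. So (6) applies to $(S_0,S_n)$ and gives $I(F;S_n)\le b_n+\eta(a+b_n)$. Summing over $n$,
$$\sum_nI(F;S_n)-I(F;S)\le\eta(a+b)+\big((N-1)\eta-1\big)a.$$
It remains to prove that $a\le\eta(a+b)$.

Fix a sample $j$, and condition on the other hidden bits $S_0^{-j}$. The other samples of the nodes now act as independent private coins. Write $x_0,\dots,x_N$ for the bits of sample $j$. The likelihood of a prefix of $F$ then has the product form $\prod_{m\ge1}f_m(x_m)$.

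Condition on such a prefix, and let $n$ be the next speaker. Its message depends on sample $j$ only through $x_n$. The law of $(x_0,x_n)$ is its original law multiplied by a positive function of $x_0$ and a function of $x_n$. If $x_n$ is now constant, the message carries no information about sample $j$.

Otherwise, consider the resulting channel from $x_n$ to $x_0$. Under any nondegenerate input law, its joint table $(p_{00},p_{01},p_{10},p_{11})$ satisfies
$$\frac uv=\frac{1-\delta}\delta,\qquad\text{where }u=\sqrt{p_{00}p_{11}},\quad v=\sqrt{p_{01}p_{10}}.$$
The covariance of the two bits is $u^2-v^2$. By Cauchy–Schwarz, each variance is at least $(u+v)^2$. So their correlation coefficient $r$ satisfies $r^2\le(u-v)^2/(u+v)^2=\eta$.

As a function of the input probability $p$, the quantity $H(x_0)-\eta H(x_n)$ has second derivative $(\eta-r^2)/(p(1-p)\ln2)\ge0$. By Jensen's inequality, the next message carries at most $\eta$ times as much information about $x_0$ as about $x_n$.

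Let $a_j=I(F;S_{0,j}\mid S_0^{-j})$. Summing over the messages gives
$$a_j\le\eta\big[a_j+I(F;S_{1,j},\dots,S_{N,j}\mid S_0)\big].$$
By independence of the samples, $a\le\sum_ja_j$, and the last mutual information terms sum to at most $b$. Hence $(1-\eta)a\le\eta b$, as required. $\square$

**Theorem 9.** *In every run of an admissible sequence,*
$$L+J\le\sum_nI(\Pi_n;S_n\mid D_n)+o(L)\le\sum_nJ_{\{n\}}+o(L).\tag{7}$$
*Moreover, the bound of Theorem 2(a) holds.*

*Proof:* Fano's inequality gives $I(\Pi;W)\ge L-o(L)$. Hence
$$I(\Pi;W,S)\ge L+J-o(L).\tag{8}$$
For the partition into singletons, the right side of (2) is $\sum_nI(\Pi_n;S_n,D_n)$. Lemma 5 now gives the first inequality in (7). The second follows from $H(S_n\mid\Pi_n,D_n)\ge H(S_n\mid\Pi,W)$.

For any fractional partition, Shearer's inequality conditioned on $(\Pi,W)$ gives
$$\sum_B\lambda_BJ_B-J\le t\Big[\sum_B\lambda_BH(X_B)-H(X)\Big].\tag{9}$$
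With singletons, (7) and (9) give $\kappa_K\le\Gamma_1$.

Now let $\lambda$ attain $\Gamma_M$. Since $I_\theta(S_B;W\mid\Pi,W_\theta)\le tH(X_B)$, Lemma 6 implies, for $|B|\le M$,
$$\sum_{n\in B}y_n\le\frac1K\sum_\theta I_\theta(S_B;W\mid\Pi,W_\theta)+\frac{tH(X_B)}{K-1}+2\xi.$$
In each run,
$$I(\Pi_B;S_B)+I(S_B;W\mid\Pi,W_\theta)\le I(S_B;\Pi,W)=J_B.$$
Average (2) and (8) over $\theta$, write $\sum_ny_n=\sum_B\lambda_B\sum_{n\in B}y_n$, and substitute these two bounds. By (9),
$$L-o(L)\le t\Gamma_M+\frac t{K-1}\sum_B\lambda_BH(X_B).$$
The last sum equals $\Gamma_M+H(X)$. $\square$

A partition as in Theorem 2(c) gives $\Gamma_M=0$. This proves the first assertion of that part.

**Theorem 10.** *Every scheme with zero leakage and error at most $\varepsilon$ satisfies*
$$1-\varepsilon\le\Pr\big(\imath(S)\ge L-(N+2)\log t\big)+\frac{N+2}t.\tag{10}$$

*Proof:* Work in run 1, and write $p$ for its probabilities. By Lemma 5, $\Pi_n$ is independent of $D_n$. Use the chain rule to write
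$$p(\Pi_n\mid D_n,S_n)=\alpha_n\beta_n,\qquad p(\Pi_n)=\bar\alpha_n\bar\beta_n.$$
Here $\alpha_n,\bar\alpha_n$ collect the answer factors, and $\beta_n,\bar\beta_n$ collect the query factors. By Bayes' rule,
$$\frac{\alpha_n\beta_n}{\bar\alpha_n\bar\beta_n}=\frac{p(S_n\mid\Pi_n,D_n)}{p(S_n)}.$$

Let $p_0$ be the law of $\Pi$ when each node ignores its data and key, and answers according to $p(A_i\mid Z_{i,n})$. These kernels are extended arbitrarily to histories of probability zero. The user's factors cancel in the ratio
$$\frac{p(\Pi\mid W,S)}{p_0(\Pi)}=\prod_n\frac{\alpha_n}{\bar\alpha_n}.$$
Another use of Bayes' rule gives
$$\frac{p(\Pi\mid W)}{p_0(\Pi)}=2^{\imath(S)}\cdot\frac{\prod_np(S_n\mid\Pi_n,D_n)}{p(S\mid\Pi,W)}\cdot\prod_n\frac{\bar\beta_n}{\beta_n}.\tag{11}$$

The middle factor has mean at most one, since its numerator is a distribution on $S$. Each $\bar\beta_n/\beta_n$ also has mean at most one. Indeed, given $(D_n,S_n)$, the product $\alpha_n\bar\beta_n$ is a distribution on conversations. By Markov's inequality, these $N+1$ factors are all at most $t$, except with probability $(N+1)/t$.

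The probability that decoding is correct while $p(\Pi\mid W)\le2^Lp_0(\Pi)/t$ is at most
$$\frac{2^L}t\sum_{w,\pi}p(w)p_0(\pi)\mathbf 1\{\hat W(\pi)=w_1\}=\frac1t.$$
In every remaining case of correct decoding, (11) gives $2^L/t\le2^{\imath(S)}t^{N+1}$. This proves (10). $\square$

If $V>0$, the Berry–Esseen theorem turns (10) into the upper bound on file size in Theorem 1. If $V=0$, then $\imath(S)=t\Gamma_1$ almost surely and the bound is immediate.

**Theorem 11.** *In the setting of Theorem 2(d) with $q=2$, we have $\kappa_K<\log3$.*

*Proof:* Here $\Gamma_1=\log3$. Suppose $\kappa_K=\log3$. A diagonal choice gives an admissible sequence with $L/t\to\log3$. The first inequality of (7) then gives
$$\sum_nH(S_n\mid\Pi_n,D_n)-H(S\mid\Pi,W)\le o(t).$$
Any two keys determine $S$. So the subtracted term is at most the sum of any two of the three preceding terms. Hence $H(S_n\mid\Pi_n,D_n)=o(t)$ for each $n$.

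In run $\theta$, apply Lemma 7 conditionally on each value of $(\Pi,W_\theta)$, with $E_n=D_{n,\bar\theta}$. The mean of $\mu$ is at most
$$\xi+\sum_nH(S_n\mid\Pi_n,D_n)=o(t).$$
Thus $H(S_n\mid\Pi,W_\theta)=o(t)$ in every run. Lemma 6 with $B=\{n\}$ gives $y_n=o(t)$. Now (1) and Fano's inequality give $L=o(t)$, a contradiction. $\square$

**Theorem 12.** *Both upper bounds of Theorem 3 hold.*

*Proof:* Given $(W,R)$, the answers form a protocol of the kind considered in Lemma 8. Averaging that lemma and using (7) gives
$$L\le(N-1)\eta^2J+o(L).$$
By (1) and (8), $J\le\Delta-L+o(L)$. These two inequalities give the bound on $C$.

For a one-round scheme, index the queries and answers by node. Then $H(A_n\mid Q_n,D_n)=H(A_n\mid R,W)$, so Lemma 5 gives
$$\begin{aligned}L-o(L)&\le H(A\mid R)-H(A\mid R,W)\\&\le\sum_nH(A_n\mid R,W)-H(A\mid R,W)+2N\xi.\end{aligned}$$
Given $(R,W,S_0)$, the answers are independent. The difference of entropies in the last line therefore equals
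$$\sum_nI(A_n;S_0\mid R,W)-I(A;S_0\mid R,W).$$
The subtracted term is at least the average of the $N$ preceding terms. By (6) for a single message, each of those is at most $\eta H(A_n)$. Hence $L-o(L)\le(1-\frac1N)\eta\Delta$.

Finally, the expression for $C$ minus $(1-\frac1N)\eta$ has the sign of $(1-\eta)((N-1)\eta-1)$. $\square$

## V. Achievability

The one-round constructions rest on three ideas.

- The unwanted files act on the keys through a symmetry of the joint key distribution, so they have no effect on the law of the answers.
- The desired file acts differently at different nodes. The user identifies it by testing which candidate restores the correlation.
- Each query on its own is uniformly distributed.

Every memoryless source is invariant under reordering the samples in the same way at all nodes. Case 1 uses this symmetry. Case 2 uses addition of codewords. Case 3 treats the results that use interaction.

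### Case 1: Replicated Storage and Any Source

**Queries:** The user draws independent uniform permutations of $[1:t]$:

- $h_n(v)$ for each node $n$ and each possible file value $v$;
- $g(w)$ for each possible database value $w$.

Node $n$ receives the table
$$T_n(w)=h_n(w_\theta)\circ g(w),$$
with one entry for every $w$. The entries are independent and uniform for each $\theta$, so user-privacy holds.

**Answers:** Node $n$ knows $W$. It permutes the $t$ symbols of its key by $T_n(W)$ and returns
$$A_n=T_n(W)S_n.$$

Condition on all the user's coins and on $W=w$. The array $(g(w)S_n)_n$ has the same law as $S$. The answers therefore have the law of $(h_n(w_\theta)S_n)_n$, which depends on $w$ only through $w_\theta$. Hence $\xi=0$.

**Decoding:** Let $m_n$ be the alphabet size of $X_n$. Put
$$c=\sum_n(m_n+1),\qquad\tau=L+(c+1)\log(t+1).$$
For each $v$, the user forms $Y(v)=(h_n(v)^{-1}A_n)_n$. It outputs the unique $v$ with $\imath(Y(v))\ge\tau$, if there is one. For the true value, $\imath(Y(W_\theta))=\imath(S)$.

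Fix $W$, $S$ and a wrong value $v$. The rows of $Y(v)$ are independent, and row $n$ is uniform on the set $\mathcal T_n$ of rearrangements of $S_n$. There are at most $(t+1)^{m_n}$ such sets. So, outside an event of probability $N/(t+1)$,
$$P_n^t(\mathcal T_n)\ge(t+1)^{-m_n-1}\quad\text{for all }n.$$
In that case, the conditional law of $Y(v)$ is pointwise at most $(t+1)^c\prod_nP_n^t$. Under $\prod_nP_n^t$, the event $\imath\ge\tau$ has probability at most $2^{-\tau}$. A union bound over the wrong values gives
$$\Pr(\hat W\ne W_\theta)\le\Pr\big(\imath(S)<L+(c+1)\log(t+1)\big)+\frac{N+1}{t+1}.\tag{12}$$

By the law of large numbers, every rate below $\Gamma_1$ is achievable. For $V>0$, apply the Berry–Esseen theorem to (12). The error is then at most $\varepsilon$ for some
$$L=t\Gamma_1+\sqrt{tV}\,\Phi^{-1}(\varepsilon)-O(\log t).$$
The case $V=0$ is immediate. With Theorems 9 and 10, this proves Theorem 1. $\square$

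*Remark:* The nodes do not need to know $P$. Replacing $w_\theta$ by $f(w)$ retrieves any private $L$-bit function of the database.

*Remark:* The tables are exponentially large, but their cost can be amortized. Fix a good choice of $h$ and discard the worse half of the values $v$. Encode each file with a high-rate outer code over the remaining values, and reuse the same tables on every block with fresh samples. Both privacy properties persist and block errors are independent. The upload then does not grow with the number of blocks.

### Case 2: MDS Coded Storage and Noisy Codewords

Let $X$ be as in Theorem 2(b). Its law is invariant under addition of any codeword of $\mathcal C$, and any $M$ of its coordinates are uniform and independent. Hence $\Gamma_M=\Gamma_1=N\log q-H(X)$. We use the query structure of [4], [6], with random vectors in place of unit vectors.

**Queries:** For each sample $j$, the user draws a uniform $u_j\in\mathbb F_q^{K\ell}$. For each $n$ and $j$, it draws a vector $e_{n,j}$ that is uniform on the $\ell$ coordinates of file $\theta$ and zero elsewhere. All draws are independent. Node $n$ receives $(u_j+e_{n,j})_{j\le t}$, which is uniform for each $\theta$.

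**Answers:** For each $j$, node $n$ returns
$$A_{n,j}=\langle u_j+e_{n,j},D_n\rangle+S_{n,j}.$$
The vector $(\langle u_j,D_n\rangle)_n$ lies in $\mathcal C$. Therefore
$$A=S'+\mathcal E(W_\theta),$$
where $\mathcal E$ is the linear map defined by the $e_{n,j}$, and $S'$ has law $P^t$ conditionally on all coins and on $W$. Thus $\xi=0$.

**Decoding:** Fix $\gamma>0$. Call an array *likely* if its probability under $P^t$ is at least $2^{-t(H(X)+\gamma)}$. The user looks for the unique $v$ such that $A-\mathcal E(v)$ is likely. The true value passes with probability tending to one.

For a wrong $v$, let $B$ be the set of nodes whose share of $W_\theta-v$ is zero. The MDS property gives $|B|<M$. Given $S'$, the array $A-\mathcal E(v)$ is fixed on the rows in $B$ and uniform on the others.

Since $X_B$ is uniform, at most $q^{-t|B|}2^{t(H(X)+\gamma)}$ likely arrays have those prescribed rows. So $v$ passes with probability at most
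$$q^{-t(N-|B|)}\,q^{-t|B|}\,2^{t(H(X)+\gamma)}=2^{-t(\Gamma_1-\gamma)}.$$
The error vanishes when $L\le t(\Gamma_1-2\gamma)$. With Theorem 9 this proves Theorem 2(b), and with Theorem 11 it proves Theorem 2(d). $\square$

Without noise, this scheme turns a uniform common key of $k$ bits into $\frac{N-M}Mk-o(k)$ file bits, with download $\frac NMk$.

### Case 3: Schemes with Interaction

The user can carry a public discussion among the nodes by forwarding their answers. A discussion that depends only on the keys does not affect user-privacy.

Say that a discussion *distills a key* if the nodes' outputs and the discussion are within vanishing total variation distance of an ideal situation. In the ideal situation, all outputs equal one uniform string independent of the discussion. Running Case 2 on a distilled key keeps the error vanishing. It also gives $\xi=o(L)$, by continuity of conditional entropy.

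**Positive rate:** Suppose the partition in Theorem 2(c) does not exist. Choose a partition into mutually independent groups with as many groups as possible. Some group $G$ has $|G|>M$, and $X_G$ cannot be split into two independent parts.

By the positivity criterion of Csiszár and Narayan [13], the nodes of any such group can distill a key at some rate $r>0$ per sample. The restriction of $\mathcal C$ to $G$ is a $(|G|,M)$-MDS code. Case 2 therefore gives
$$\kappa_K\ge r\,\frac{|G|-M}M$$
for every $K$. This completes Theorem 2(c). $\square$

**Noisy common bits:** We use the one-way key agreement theorem [24], [25, Ch. 17]. Let $U-X_1-X_2$ be a Markov chain and let $\gamma>0$. One message from node 1, of rate $I(U;X_1)-I(U;X_2)+\gamma$, lets nodes 1 and 2 distill a key of rate $I(U;X_2)-\gamma$.

For the source of Theorem 3, all pairs $(X_1,X_n)$ with $n\ge2$ have the same law. So the same message serves every node. In the first round, the user downloads this message. In the second, it forwards the message and runs Case 2 with $M=1$. As $\gamma\to0$, the download rate approaches
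$$\frac{(N-1)I(U;X_2)}{I(U;X_1)+(N-1)I(U;X_2)}.$$

Let $U$ be the output of a binary symmetric channel with input $X_1$ and correlation coefficient $s$. Its correlation coefficient with $X_2$ is $s\eta$. Two uniform bits with correlation coefficient $s$ have mutual information $s^2/(2\ln2)+O(s^4)$. Thus $I(U;X_2)/I(U;X_1)\to\eta^2$ as $s\to0$. With Theorem 12, this proves Theorem 3. $\square$

## VI. Conclusion

For replicated storage, the value of a finite memoryless key source for SPIR is exactly its total correlation, and the nodes can use all of it in one round without agreeing on a key. For linear MDS coded storage, $\Gamma_M$ bounds this value in the limit of many files, and is attained for common keys and for noisy codewords of the storage code. With noisy common bits, interaction can strictly reduce the download.

We have not determined the key capacity of a general source when $M\ge2$. Theorem 2(d) shows that an answer must involve the storage code itself. The download capacity of general sources also remains open, as does the range $N\ge3$, $(N-1)\eta<1$ of Theorem 3.

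## References

[1] B. Chor, E. Kushilevitz, O. Goldreich, and M. Sudan, "Private information retrieval," *J. ACM*, 1998.

[2] Y. Gertner, Y. Ishai, E. Kushilevitz, and T. Malkin, "Protecting data privacy in private information retrieval schemes," *Proc. STOC*, 1998.

[3] H. Sun and S. A. Jafar, "The capacity of symmetric private information retrieval," arXiv:1606.08828.

[4] R. Tajeddine and S. El Rouayheb, "Private information retrieval from MDS coded data in distributed storage systems," *Proc. ISIT*, 2016.

[5] K. Banawan and S. Ulukus, "The capacity of private information retrieval from coded databases," arXiv:1609.08138.

[6] Q. Wang and M. Skoglund, "Symmetric private information retrieval for MDS coded distributed storage," arXiv:1610.04530.

[7] Q. Wang and M. Skoglund, "Symmetric private information retrieval from MDS coded distributed storage with non-colluding and colluding servers," *IEEE Trans. Inf. Theory*, 2019.

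[8] Q. Wang, H. Sun, and M. Skoglund, "Symmetric private information retrieval with mismatched coded messages and randomness," *Proc. ISIT*, 2019.

[9] S. Meel and S. Ulukus, "The role of common randomness replication in symmetric PIR on graph-based replicated systems," arXiv:2602.16700.

[10] Z. Wang and S. Ulukus, "Symmetric private information retrieval with user-side common randomness," arXiv:2105.05807.

[11] R. A. Chou, "Dual-source SPIR over a noiseless MAC without data replication or shared randomness," arXiv:2503.14682.

[12] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, 1975.

[13] I. Csiszár and P. Narayan, "Secrecy capacities for multiple terminals," *IEEE Trans. Inf. Theory*, 2004.

[14] S. Watanabe, "Information theoretical analysis of multivariate correlation," *IBM J. Res. Dev.*, 1960.

[15] H. Sun and S. A. Jafar, "Multiround private information retrieval: Capacity and storage overhead," *IEEE Trans. Inf. Theory*, 2018.

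[16] Y. Ishai, E. Kushilevitz, S. Meldgaard, C. Orlandi, and A. Paskin-Cherniavsky, "On the power of correlated randomness in secure computation," *Proc. TCC*, 2013.

[17] R. K. Raman and L. R. Varshney, "Universal joint image clustering and registration using partition information," arXiv:1701.02776.

[18] M. Hayashi, H. Tyagi, and S. Watanabe, "Secret key agreement: General capacity and second-order asymptotics," *IEEE Trans. Inf. Theory*, 2016.

[19] J. Liu, P. Cuff, and S. Verdú, "Secret key generation with limited interaction," *IEEE Trans. Inf. Theory*, 2017.

[20] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," *Proc. STOC*, 2019.

[21] T. Tao, "Sumset and inverse sumset theory for Shannon entropy," *Combin. Probab. Comput.*, 2010.

[22] B. Green, F. Manners, and T. Tao, "Sumsets and entropy revisited," arXiv:2306.13403.

[23] M. Madiman and P. Tetali, "Information inequalities for joint distributions, with interpretations and applications," *IEEE Trans. Inf. Theory*, 2010.

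[24] I. Csiszár and P. Narayan, "Common randomness and secret key generation with a helper," *IEEE Trans. Inf. Theory*, 2000.

[25] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed., Cambridge University Press, 2011.
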